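# The Exact Price of Variation in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale bounded the regret of full-information learning by the variation of the costs, and conjectured that variation can replace the number of rounds under bandit feedback too. For the $n$-armed bandit this has been known only up to logarithmic factors.

We determine how the minimax pseudo-regret against an adaptive adversary depends on variation. If the expected total variation is at most $Q$, with $n^2\ln^2T\ll Q\ll T$, it equals $(1+o(1))\sqrt{2(H_n-1)Q}$ for every $n\ge2$, where $H_n$ is the harmonic number. If the variations of the individual arms are $V_1\ge\dots\ge V_n$ in some unknown order, it is of order $\sum_k\sqrt{V_k/k}$, up to an additive $O(n\ln T)$. One algorithm attains this for all profiles at once. Thus the conjecture holds with no logarithmic loss for the largest variation of a single arm, and fails by a factor of order $\sqrt{\ln n}$ for the total variation.

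## 1 Introduction

In the multi-armed bandit problem, a learner pulls one of $n$ arms in each of $T$ rounds. An adversary gives every arm a cost, and the learner sees only the cost it pays. The optimal worst-case regret is $\Theta(\sqrt{nT})$ [3, 4].

This rate is pessimistic when the costs barely move. If they never change, one pull of each arm reveals everything. Hazan and Kale [9] showed that, with full information, regret is controlled by how far the costs stray from their means. With $f_t(i)$ the cost of arm $i$ in round $t$, put

$$\mathrm{VAR}_T(i)=\min_{\mu\in\mathbb R}\sum_{t=1}^T(f_t(i)-\mu)^2,\qquad \mathrm{VAR}_T=\sum_i\mathrm{VAR}_T(i),\qquad \mathrm{VAR}^\infty_T=\max_i\mathrm{VAR}_T(i).$$

They conjectured that in other settings, bandits included, the dependence on $T$ can be traded for the same dependence on variation.

For the rate $\sqrt{nT}$ this conjecture has two readings, $\sqrt{\mathrm{VAR}_T}$ and $\sqrt{n\,\mathrm{VAR}^\infty_T}$. The closest known bound, due to Bubeck, Cohen and Li [6], has leading term $O(\sqrt{\mathrm{VAR}_T\ln n})$ and establishes neither. We show that against an adaptive adversary the first reading is false and the second is true. Both facts follow from matching upper and lower bounds.

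### 1.1 The total variation

Let $H_n=1+\frac12+\dots+\frac1n$, and let the adversary be constrained by $\mathbb E\,\mathrm{VAR}_T\le Q$. We prove that

$$\text{minimax regret}=(1+o(1))\sqrt{2(H_n-1)\,Q}\tag{1}$$

whenever $Q/T\to0$ and $Q/(n\ln T)^2\to\infty$. The number of arms may be fixed or growing. For two arms the value is $\sqrt Q$, and for three it is $\sqrt{5Q/3}$.

The learner gains over exponential weights because a bandit observation updates only one coordinate. Entropy provides curvature in all coordinates together, and has range $\ln n$. Providing the same curvature one coordinate at a time requires only range $H_n-1$.

The adversary hides a good arm and lets the learner eliminate the others one by one. While $m$ candidates remain, it can extract regret proportional to $1/m$. Summing over $m=2,\dots,n$ gives the same number, $H_n-1$.

### 1.2 The variations of individual arms

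For a nonnegative vector $V$ with sorted entries $V_{(1)}\ge\dots\ge V_{(n)}$, define

$$\Lambda(V)=\sum_{k=1}^n\sqrt{V_{(k)}/k}.$$

This is the Lorentz $\ell_{2,1}$ norm of the vector of square roots. Write $\Lambda_T=\Lambda(\mathrm{VAR}_T(1),\dots,\mathrm{VAR}_T(n))$. We give an algorithm that knows only $n$ and $T$ and satisfies

$$\mathrm{Regret}=O(\mathbb E\,\Lambda_T+n\ln T).\tag{2}$$

We also prove a matching lower bound for every profile. So, up to constants and the additive term, $\Lambda$ is the smallest regret bound that is symmetric and monotone in the variations of the arms.

### 1.3 Discussion of the results

Since $\Lambda_T\le2\sqrt{n\,\mathrm{VAR}^\infty_T}$, the bound (2) proves the second reading of the conjecture. Since $\Lambda_T\le\sqrt{H_n\mathrm{VAR}_T}$, it also contains the bound of [6]. It further gives the optimal rate as a joint function of $n$, $T$ and $Q$, and the optimal rate $\sqrt{sT\ln(en/s)}$ for $s$-sparse costs of either sign.

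With full information, regret $O(\sqrt{\mathrm{VAR}_T})$ is attainable for any number of arms [9]. By (1), the price of bandit feedback at equal total variation is therefore of order $\sqrt{\ln n}$.

### 1.4 Adaptive vs. oblivious adversaries

Regret in this paper means pseudo-regret, as in [5]. Our upper bounds hold against adaptive adversaries, and hence bound the expected regret on every fixed cost sequence. Our lower bounds use adaptivity. We do not settle whether an oblivious adversary can force the factor $\sqrt{\ln n}$.

### 1.5 A brief history of variation bounds for bandits

Hazan and Kale obtained the first such bounds in [10], estimating mean costs by reservoir sampling, and asked in [11] for a bound without polynomial factors in $n$. Bubeck, Cohen and Li [6] answered with $O(\sqrt{Q\ln n}+n\ln^2T)$. Further adaptive bounds appear in [12, 16, 19], and recent work treats second-order path length [20] and small losses [21]. Kwon and Perchet [14] proved $O(\sqrt{sT\ln(en/s)})$ for sparse nonnegative losses, and [6] gave leading term $\sqrt{sT\ln n}$ for either sign. The lower bounds we know of [4, 8, 14] give only order $\sqrt Q$.

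Exact constants are rare even with full information. The fixed-horizon experts problem was only recently solved for five experts [7], although a budget on the best expert's loss makes the game solvable for all $n$ [2]. We know of no earlier adversarial bandit game whose leading constant has been found for every number of arms.

Several of our ingredients are borrowed:

- the optimistic estimator [10, 17] and the added logarithmic barrier [6];
- exponential perturbations [13], whose hazard rate was used for bandits in [1], and which have a related optimality property in private selection [15];
- the square-root regularizer of INF [3];
- the penalty for variation in Hazan and Kale's Variation MW [9];
- the accounting of regret against movement of a posterior [18], which we use for lower bounds.

## 2 Notation and background

Throughout, $n\ge2$, $T\ge\max\{n,3\}$ and $h=H_n-1$. In round $t$ the adversary chooses $f_t\in[0,1]^n$. It may randomize, and it knows the algorithm and the past, but not the learner's coins for this round. The learner pulls $a_t$ and sees $f_t(a_t)$. Define

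$$\mathrm{Regret}=\max_i\ \mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(i)\big).$$

Let $\Delta$ be the probability simplex, with vertices $\mathbf e_i$. Put $B(x)=-2\sum_i\ln x(i)$ and $\psi(r)=r-1-\ln r$. Since $\ln r\le2(\sqrt r-1)$,

$$\psi(r)\ge(1-\sqrt r)^2.\tag{3}$$

Both of our algorithms use the following form of Follow The Regularized Leader. Each arm has a guess $\mu(i)$ of its mean cost and an age $\tau(i)$. To *reset* arm $i$ is to set $\mu(i)=\frac12$ and $\tau(i)=nL$. We write $\mu_t$ for the guesses at the start of round $t$, and $z_t=f_t-\mu_t\in[-1,1]^n$.

**Algorithm 1: Bandit FTRL**

Input: an integer $L\ge8$ and continuous convex regularizers $R_t$ on $\Delta$. The regularizer may depend on the past, and changes only after leader rounds.

Set $\hat F=0$ and reset all arms. In each round $t$:

1. Increase every age by one.
2. For each $i$, with probability $L/\tau(i)$, play a *sampling round* for $i$: pull $i$ and add $z_t(i)/L$ to $\mu(i)$. These $n$ events are disjoint.
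3. With the remaining probability, play a *leader round*. Compute
$$x_t=\arg\min_{x\in\Delta}\ (\hat F+\mu_t)\cdot x+R_t(x)+B(x),$$
pull $a\sim x_t$, and add $\hat f_t=\mu_t+\frac{z_t(a)}{x_t(a)}\mathbf e_a$ to $\hat F$.

In a leader round, optimality says that $g_t=-\hat F-\mu_t-\nabla B(x_t)$ is a subgradient of $R_t$ on $\Delta$ at $x_t$. For $p$ in the relative interior of $\Delta$, write $r=p(a)/x_t(a)$ and

$$D_t(p)=R_t(p)-R_t(x_t)-g_t\cdot(p-x_t)\ge0.$$

The *charge* of the round is

$$c_t=\sup_p\Big[z_t(a)(1-r)-D_t(p)-2\psi(r)-\big(R_{t+1}(p)-R_t(p)\big)\Big].$$

Sampling rounds have charge zero.

**Lemma 1** *Algorithm 1 satisfies*

$$\mathrm{Regret}\le\mathbb E\Big[\max_\Delta R_{T+1}-\min_\Delta R_1+\sum_tc_t+\#\{\text{sampling rounds}\}\Big]+2n\ln T+1.$$

**Proof:** Let $\hat F_t$ be the value of $\hat F$ before round $t$, and let $\Psi_t=\min_p[\hat F_t\cdot p+R_t(p)+B(p)]$. In a leader round, the Bregman divergence of $B$ between $p$ and $x_t$ is at least $2\psi(r)$. Hence

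$$(\hat F_t+\mu_t)\cdot p+R_t(p)+B(p)\ge\Psi_t+\mu_t\cdot x_t+D_t(p)+2\psi(r).$$

Add $z_t(a)r+R_{t+1}(p)-R_t(p)$ to both sides and minimize over $p$. Since $\hat f_t\cdot x_t=\mu_t\cdot x_t+z_t(a)$, this gives $\Psi_{t+1}\ge\Psi_t+\hat f_t\cdot x_t-c_t$.

Fix an arm $i$ and let $u=(1-\frac1T)\mathbf e_i+\frac1{nT}\mathbf 1$, so that $B(u)-\min B\le2n\ln T$. Summing over leader rounds,

$$\sum\hat f_t\cdot(x_t-u)\le\max R_{T+1}-\min R_1+\sum c_t+2n\ln T.$$

Given the past, $f_t$, and that round $t$ is a leader round, $\hat f_t$ has mean $f_t$. Replacing $u$ by $\mathbf e_i$ costs at most 1 in total, and each sampling round costs at most 1. ∎

The next lemma shows that the guesses are nearly as good as the true means, even when the adversary sees them. Let

$$\kappa_L=\frac{\sqrt{1+1/L}}{1-\sqrt{2/L}}.$$

**Lemma 2** *Consider a fixed number of rounds that follow a reset of arm $i$ and contain no further reset of it. Let $v$ be the variation of its costs over these rounds. Then, conditionally on the history at the reset,*

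$$\mathbb E\sum_tz_t(i)^2\le\kappa_L^2\,(\mathbb E\,v+nL/4).$$

**Proof:** Drop $i$ and index the rounds by the age $\tau>nL$. Pad the sequence with $f_\tau=\frac12$ for $\tau\le nL$. Let $\bar f_\tau$ be the mean of its first $\tau$ terms, and put $d_\tau=\mu_\tau-\bar f_{\tau-1}$. Initially $d_{nL+1}=0$.

Let $\zeta_\tau$ be $\tau/L$ in a sampling round for this arm, and 0 otherwise. Given the past and $f_\tau$, it has mean 1 and variance at most $\tau/L$. The two updates are $\mu_{\tau+1}=\mu_\tau+\zeta_\tau z_\tau/\tau$ and $\bar f_\tau=\bar f_{\tau-1}+(z_\tau+d_\tau)/\tau$. Subtracting,

$$\tau d_{\tau+1}=(\tau-1)d_\tau+(\zeta_\tau-1)z_\tau.$$

So $\tau d_{\tau+1}$ is a martingale, and $\mathbb E d_{\tau+1}^2\le\tau^{-2}\sum_{nL<k\le\tau}(k/L)\,\mathbb Ez_k^2$. Using $\sum_{\tau\ge k}\tau^{-2}\le2/k$,

$$\mathbb E\sum d_\tau^2\le\frac2L\,\mathbb E\sum z_\tau^2.$$

The variation of the padded sequence equals $\sum_\tau(1-1/\tau)(f_\tau-\bar f_{\tau-1})^2$, and is at most $v+nL/4$. Therefore

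$$\sum(z_\tau+d_\tau)^2\le(1+1/L)(v+nL/4).$$

The triangle inequality in $L^2$ combines the last two displays into the claim. ∎

## 3 Algorithms and main results

### 3.1 The total variation

Let $X_1,\dots,X_n$ be independent exponential variables of mean 1. Define

$$\Phi(\theta)=\mathbb E\max_i(\theta_i+X_i)-1,\qquad\Phi^*(p)=\sup_{\theta\in\mathbb R^n}\,[\theta\cdot p-\Phi(\theta)].$$

We have $\max_i\theta_i\le\Phi(\theta)\le\max_i\theta_i+h$, because $\mathbb E\max_iX_i=H_n$. So $\Phi^*$ is infinite outside $\Delta$, and $-h\le\Phi^*\le0$ on $\Delta$. A closed convex function that is finite on a polytope is continuous there.

**Algorithm 2: Harmonic FTRL**

Input: $Q>0$ and $\varepsilon\in(0,\frac12]$.

1. Set $L=\lceil8/\varepsilon^2\rceil$, $Q'=\kappa_L^2(Q+n^2L/4)$ and $\eta=\sqrt{2h/Q'}$.
2. Run Algorithm 1 with $R_t=\Phi^*/\eta$ for all $t$.

**Theorem 3** *If $\mathbb E\,\mathrm{VAR}_T\le Q$, then Harmonic FTRL satisfies*

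$$\mathrm{Regret}\le(1+\varepsilon)\sqrt{2(H_n-1)Q}+O(\varepsilon^{-2}n\ln T).$$

**Theorem 4** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,\frac18)$, $Q\ge C\varepsilon^{-6}n^2\ln n$ and $T\ge4Q/\varepsilon$. For every algorithm there is an adversary with $\mathbb E\,\mathrm{VAR}_T\le Q$ and*

$$\mathrm{Regret}\ge(1-8\varepsilon)\sqrt{2(H_n-1)Q}.$$

*If $(H_n-1)^2\ge2/\varepsilon^3$, the adversary can ensure $\mathrm{VAR}_T\le Q$ with certainty, and $T\ge4Q$ suffices.*

Letting $\varepsilon\to0$ slowly gives (1). By the last sentence, (1) also holds for a hard budget when $n\to\infty$.

### 3.2 The variations of individual arms

The second algorithm gives each arm an allowance $\sigma(i)^2$, from which it deducts the estimated variation. An arm that exhausts its allowance moves up a level. It then receives a larger allowance and a penalty, which grows with the number of arms that reached that level earlier.

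**Algorithm 3: Variation INF**

Set $L=8$ and $b_j=100\cdot2^j\sqrt n\ln T$ for $j\ge0$. Every arm starts at level 0, with $\sigma(i)=b_0$ and penalty $\lambda(i)=0$. Run Algorithm 1 with

$$R_t(x)=\sum_i\Big(\lambda(i)x(i)-2\sigma(i)\sqrt{x(i)}\Big),$$

using the current $\sigma$ and $\lambda$. After a leader round in which $a$ was pulled, let $q=z_t(a)^2/x_t(a)$.

1. If $q<\sigma(a)^2$, decrease $\sigma(a)^2$ by $q$.
2. Otherwise *promote* $a$ to its next level $j$. If it is the $k$-th arm to reach level $j$, set $\sigma(a)=b_j$, add $b_j\sqrt k$ to $\lambda(a)$, and reset $a$.

**Theorem 5** *Against every adversary, Variation INF satisfies $\mathrm{Regret}=O(\mathbb E\,\Lambda_T+n\ln T)$.*

**Theorem 6** *Let $T/4\ge V_1\ge\dots\ge V_n\ge0$. For every algorithm there is an adversary under which, with certainty, the $k$-th largest of the $\mathrm{VAR}_T(i)$ is at most $V_k$ for all $k$, and*

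$$\mathrm{Regret}\ge\Lambda(V)/200-n.$$

No arm can have variation above $T/4$, so this covers all profiles.

**Corollary 7** *Up to absolute constant factors and an additive $O(n\ln T)$, the minimax regret is:*

1. *$\sqrt{nV}$ under the constraint $\mathrm{VAR}_T^\infty\le V$, for $V\le T/4$;*
2. *$\sqrt{Q\ln(en/k_0)}$ with $k_0=\lceil4Q/T\rceil$, under the constraint $\mathrm{VAR}_T\le Q$, for $0<Q\le nT/4$;*
3. *$\sqrt{sT\ln(en/s)}$ if each $f_t-\frac12\mathbf 1$ has at most $s$ nonzero entries, for $1\le s\le n$.*

*Variation INF attains all three.*

## 4 Analysis of the Harmonic FTRL algorithm

**Proof: (Theorem 3)** We use two lemmas, whose proofs follow this one. Let $\varphi(r)=r\ln r-r+1$. The first lemma says that $\Phi^*$ is as curved as entropy in any single coordinate.

**Lemma 8** *In every leader round, $D_t(p)\ge x_t(a)\varphi(r)/\eta$.*

The second says that the barrier absorbs all terms beyond second order. This keeps the leading constant intact.

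**Lemma 9** *For all $r>0$, $|1-r|\le\sqrt{2\varphi(r)}+\psi(r)$.*

Write $z=z_t(a)$ and $x=x_t(a)$. Since $|z|\le1$, the two lemmas give

$$c_t\le\sup_r\Big[|z|\sqrt{2\varphi(r)}-\frac x\eta\varphi(r)\Big]\le\frac{\eta z^2}{2x}.$$

Average over $a\sim x_t$ and apply Lemma 2 to each arm. This yields

$$\mathbb E\sum_tc_t\le\frac\eta2\,\mathbb E\sum_t\|z_t\|^2\le\frac{\eta Q'}2.$$

The regularizer has range at most $h/\eta$. The expected number of sampling rounds is at most $nL\ln(1+T/(nL))\le nL\ln T$. By Lemma 1,

$$\mathrm{Regret}\le\sqrt{2hQ'}+(L+2)n\ln T+1.$$

Finally, $\kappa_L\le(1+\varepsilon^2/16)/(1-\varepsilon/2)\le1+\varepsilon$. Therefore $\sqrt{2hQ'}\le(1+\varepsilon)\sqrt{2hQ}+O(n\sqrt{\ln n}/\varepsilon)$, and the theorem follows. ∎

It remains to prove the lemmas.

**Proof: (Lemma 8)** The vector $\theta=\eta g_t$ is a subgradient of $\Phi^*$ at $x_t$. By conjugacy, $x_t\in\partial\Phi(\theta)$ and $\Phi^*(x_t)=\theta\cdot x_t-\Phi(\theta)$.

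Condition on $M=\max_{i\ne a}(\theta_i+X_i)$. For $y>0$,

$$\mathbb E\max\{M,\ \ln y+X_a\}=\begin{cases}M+ye^{-M},&\ln y\le M,\\ 1+\ln y,&\ln y\ge M.\end{cases}$$

This function of $y$ is concave and differentiable. Hence $\Phi$ is concave and differentiable as a function of $e^{\theta_a}$, and its tangent there gives

$$\Phi(\theta+\mathbf e_a\ln r)\le\Phi(\theta)+x_t(a)(r-1).$$

Evaluating the supremum that defines $\Phi^*(p)$ at $\theta+\mathbf e_a\ln r$,

$$\Phi^*(p)\ge\Phi^*(x_t)+\theta\cdot(p-x_t)+p(a)\ln r-x_t(a)(r-1).$$

The last two terms sum to $x_t(a)\varphi(r)$. ∎

**Proof: (Lemma 9)** For $r\le1$ we have $\varphi''\ge1$, so $\varphi(r)\ge(1-r)^2/2$. For $r=e^y>1$, the derivative of $\varphi(e^y)$ is $ye^y\ge y$, so $\varphi(r)\ge y^2/2$. Then $r-1=y+\psi(r)\le\sqrt{2\varphi(r)}+\psi(r)$. ∎

## 5 Analysis of the Variation INF algorithm

We first bound the regret by the numbers of arms that reach the various levels. We then compare these numbers with the true variations, which the algorithm never sees.

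**Proof: (Theorem 5)** Let $N_j$ be the number of arms that reach level $j$, so that $N_0=n$. Put

$$S=\mathbb E\sum_{j\ge0}b_j\sqrt{N_j}.$$

This is finite, because no level exceeds $T$. The shrinking allowance pays for all rounds other than promotions.

**Lemma 10** *A round without a promotion has $c_t\le0$. A round in which the $k$-th arm reaches level $j\ge1$ has $c_t\le1+b_j/\sqrt k$.*

Call the rounds that an arm spends at one level a *block*. The terms in Lemma 1 are bounded as follows.

- We have $-\min R_1=2b_0\sqrt{N_0}$ and $\max R_{T+1}\le\max_i\lambda(i)\le\sum_{j\ge1}b_j\sqrt{N_j}$.
- The charges total at most $\sum_{j\ge1}(N_j+2b_j\sqrt{N_j})$.
- An arm's sampling probabilities sum to at most $8\ln T$ over a block, and there are $\sum_jN_j$ blocks.

Since $N_j\le n$, we have $9N_j\ln T\le b_j\sqrt{N_j}$. Consequently

$$\mathrm{Regret}\le4S+2n\ln T+1.\tag{4}$$

Call a block at level $j$ *false* if it ends in a promotion although the arm's costs have variation at most $(b_j/50)^2$ over the block. Let $F_j$ be the number of false blocks at level $j$.

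**Lemma 11** *$\mathbb E\sqrt{F_j}\le\frac14\,\mathbb E\sqrt{N_j}$.*

Let $M(u)$ be the number of arms with $\mathrm{VAR}_T(i)>u^2$. Variation over a block is at most variation over all rounds, so $N_{j+1}\le F_j+M(b_j/50)$. Take square roots, multiply by $b_{j+1}=2b_j$, and sum. By Lemma 11,

$$S\le b_0\sqrt n+\frac S2+2\,\mathbb E\sum_jb_j\sqrt{M(b_j/50)}.$$

The function $M$ is nonincreasing, and the intervals $(b_j/100,\,b_j/50]$ are disjoint. With $V_{(k)}$ the sorted variations,

$$\sum_j\frac{b_j}{100}\sqrt{M(b_j/50)}\le\int_0^\infty\!\sqrt{M(u)}\,du=\sum_k\sqrt{V_{(k)}}\big(\sqrt k-\sqrt{k-1}\big)\le\Lambda_T.$$

Hence $S\le200\,n\ln T+400\,\mathbb E\Lambda_T$, and (4) completes the proof. ∎

We now supply the two deferred proofs.

**Proof: (Lemma 10)** Write $z=z_t(a)$ and $x=x_t(a)$. Let $\sigma$ and $\sigma'$ be the values of $\sigma(a)$ before and after the round. The regularizer is differentiable at $x_t$, so $D_t$ is its Bregman divergence. Keeping only coordinate $a$,

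$$D_t(p)\ge\sigma\sqrt x\,(1-\sqrt r)^2.$$

Without a promotion, $\sigma^2-\sigma'^2=z^2/x$, and so

$$R_{t+1}(p)-R_t(p)=2(\sigma-\sigma')\sqrt{xr}\ge\frac{z^2\sqrt r}{\sigma\sqrt x}.$$

By the AM–GM inequality, these two quantities sum to at least $2|z|\,|1-\sqrt r|\,r^{1/4}$. On the other hand, by (3),

$$|1-r|-2|1-\sqrt r|\,r^{1/4}=|1-\sqrt r|\,(1-r^{1/4})^2\le(1-\sqrt r)^2\le\psi(r).$$

Since $|z|\le1$, we get $c_t\le0$.

With a promotion,

$$R_{t+1}(p)-R_t(p)\ge b_j\big(\sqrt k\,p(a)-2\sqrt{p(a)}\big)\ge-b_j/\sqrt k.$$

Setting $y=|1-\sqrt r|$, we also have $z(1-r)-2\psi(r)\le(2y+y^2)-2y^2\le1$. ∎

**Proof: (Lemma 11)** Let $\delta=1/2500$. We first show that, given the history at its start, a block of arm $i$ at level $j$ is false with probability at most $9\delta$.

Call a round of the block *regular* if the arm's variation, from the start of the block through that round, is at most $\delta b_j^2$. The regular rounds form an initial segment, and regularity is decided before the learner tosses that round's coins.

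For the analysis, continue the arm's guessing process after the last regular round up to time $T$, with no reset and with every cost equal to the mean of the regular costs. This sequence has variation at most $\delta b_j^2$. Since $\kappa_8^2=4.5$ and $2n\le\delta b_j^2$, Lemma 2 gives

$$\mathbb E\sum_{t\text{ regular}}z_t(i)^2\le4.5\,(\delta b_j^2+2n)\le9\delta b_j^2.$$

The sum of $z_t(i)^2/x_t(i)$, over regular leader rounds in which $i$ is pulled, has expectation no larger. In a false block that sum is at least $b_j^2$. Markov's inequality proves the claim.

Now rank the blocks at level $j$ by starting time, breaking ties by arm index. Let $F_{j,l}$ count the false blocks with rank in $[2^l,2^{l+1})$. Given the history when the block of rank $2^l$ starts, $F_{j,l}$ has mean at most $9\delta2^l$. By Jensen's inequality,

$$\mathbb E\sqrt{F_j}\le\sum_{l\ge0}\mathbb E\sqrt{F_{j,l}}\le3\sqrt\delta\sum_{l\ge0}2^{l/2}\Pr[N_j\ge2^l]\le\frac{3\sqrt\delta}{1-2^{-1/2}}\,\mathbb E\sqrt{N_j}.$$

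The constant is less than $\frac14$. ∎

## 6 The lower bounds

### 6.1 An adversary that steers the posterior

Fix an algorithm. Let $p_t$ be the conditional law of $a_t$ given the earlier pulls and observed costs. The adversary can compute $p_t$.

The adversary draws a secret arm $J$, and we bound $\mathbb E\sum_t(f_t(a_t)-f_t(J))$ from below. For some $j$, the adversary conditioned on $J=j$ then forces at least this much regret. Variation constraints must therefore hold conditionally on $J$.

The *transcript* consists of the pulls, the observed costs, and the signals defined below. The learner need not see the signals. Let $\pi$ be the law of $J$ given the transcript. Every arm costs $\frac12$ by default. The adversary has three moves, and chooses among them as a function of the transcript.

- **Signal.** Given a convex combination $\pi=\sum_lq_l\pi^l$, append the index $l$ to the transcript with probability $q_l\pi^l(J)/\pi(J)$. The posterior becomes $\pi^l$ with probability $q_l$. This takes no round.
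- **Probe arm $i$ in direction $v$**, where $\pi\pm v\in\Delta$. Draw a sign $\xi$ with $\Pr[\xi=\pm1\mid J]=\frac12(1\pm v(J)/\pi(J))$, and set $f_t(i)=(1-\xi)/2$.
- **Push arm $i$.** Set $f_t(i)=1$ if $p_t(i)>\pi(i)$, and $f_t(i)=0$ otherwise.

Several arms may be probed or pushed in one round. Signs are independent given $J$, and unobserved signs are discarded.

**Lemma 12** *Given the transcript, a probe contributes $v(i)/2$ to $\mathbb E[f_t(a_t)-f_t(J)]$, and a push contributes $|p_t(i)-\pi(i)|/2$. If the learner pulls a probed arm, the posterior moves to $\pi+v$ or $\pi-v$ with equal probability. Otherwise it is unchanged.*

**Proof:** Given the transcript, $a_t$ has law $p_t$ and is independent of $(J,f_t)$. So the expectation equals

$$\sum_i\mathbb E\big[(f_t(i)-\tfrac12)(p_t(i)-\mathbf 1\{J=i\})\big].$$

For a probe, $\mathbb E\xi=\sum_jv(j)=0$ and $\mathbb E[\xi\mathbf 1\{J=i\}]=v(i)$, which gives $v(i)/2$. The value for a push is immediate. By Bayes' rule, observing $\xi$ changes the posterior to $\pi+\xi v$. All other costs are determined by the transcript. ∎

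An arm that is probed or pushed $N$ times has variation at most $N/4$. Probes earn regret but leak information when observed. Pushes punish a learner that tries to observe them at the wrong rate.

### 6.2 The total variation

**Proof: (Theorem 4)** Define $\bar Z$, $\alpha$ and $P$ by

$$\bar Z=\frac{4Q}{1+3\varepsilon}=\frac{2(1+\varepsilon)^2h}{\alpha^2},\qquad P=\Big\lceil\frac{2nh}{\varepsilon^2\alpha}\Big\rceil.$$

For $C$ large enough, $n\alpha\le\varepsilon^3/2$ and $\varepsilon\bar Z\ge2$. Hence $P\le\varepsilon\bar Z$. For $2\le m\le n$, put $K_m=\lceil1/(m\alpha)\rceil$ and $\alpha_m=1/(mK_m)$. Then $K_m\ge1/\varepsilon$ and $\alpha/(1+\varepsilon)\le\alpha_m\le\alpha$.

*The adversary.* Let $J$ be uniform. There are stages $m=n,\dots,2$, and stage $m$ begins with $\pi$ uniform on $m$ surviving arms. In state $(i,k)$, survivor $i$ has $\pi(i)=k\alpha_m$, and the other survivors share the remaining mass equally. The stage starts at $k=K_m$ and proceeds as follows.

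- At $k=K_m$, a signal moves the state to $(i,K_m-1)$, with $i$ uniform among the survivors. These posteriors average to $\pi$, as required.
- At $\varepsilon K_m\le k<K_m$, called a *playing state*, rounds are played. If $|p_t(i)-\pi(i)|>\varepsilon\pi(i)$, push $i$. Otherwise probe $i$ in the direction that leads to $(i,k\pm1)$, so that $v(i)=\alpha_m$.
- At $0<k<\varepsilon K_m$, a signal moves the state to $(i,k\pm1)$ with equal probability.
- At $k=0$, arm $i$ is eliminated and the stage ends.

The adversary *stops early* if it reaches $P$ pushes or $Z_{\max}=\lceil\bar Z/\varepsilon\rceil$ probes. It then completes the walk by signals. Once the walk is complete, all costs are $\frac12$. At most $P+Z_{\max}\le4Q/\varepsilon\le T$ rounds are used.

*The walk.* The joint law of $J$ and the sequence of states does not depend on the learner, and is invariant under permutations of the arms. Within a stage, $k$ is a simple random walk, reflected at $K_m$ and absorbed at 0. From a level $0<k<K_m$, it is absorbed before returning with probability $1/(2k)$. So the expected number of visits to $k$ is $2k$ from the start of the stage, and at most $2k$ from any state.

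Let $Y$ be the sum of $1/\pi(i)=1/(k\alpha_m)$ over all steps of the walk taken from playing states. Stage $m$ contributes $y_m=2(K_m-\lceil\varepsilon K_m\rceil)/\alpha_m$ to $\mathbb EY$, and

$$\frac{2(1-2\varepsilon)}{m\alpha^2}\le y_m\le(1-\varepsilon)\frac{\bar Z}{mh}.\tag{5}$$

By symmetry, $\mathbb E[Y\mid J]=\mathbb EY$.

Let $Z$ be the number of probes, and let $Y'\le Y$ be the part of $Y$ coming from steps caused by observed probes. Given $J$ and the transcript, a probe adds $p_t(i)/\pi(i)\in[1-\varepsilon,1+\varepsilon]$ to $Y'$ in expectation. Thus

$$(1-\varepsilon)\,\mathbb E[Z\mid J]\le\mathbb E[Y'\mid J]\le(1+\varepsilon)\,\mathbb E[Z\mid J].\tag{6}$$

*The variation.* Recall that $\sum_{m=2}^n1/m=h$. By (5) and (6), $\mathbb E[Z\mid J]\le\bar Z$. Therefore $\mathbb E[\mathrm{VAR}_T\mid J]\le(\bar Z+P)/4\le Q$.

*The regret.* Let $\beta$ be the probability of reaching $P$ pushes. By Markov's inequality, $Z_{\max}$ probes are reached with probability at most $\varepsilon$. At an early stop, the expected remainder of $Y$ is at most $\mathbb EY$. Hence $\mathbb EY'\ge(1-\beta-\varepsilon)_+\,\mathbb EY$.

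By Lemma 12, each probe earns at least $\alpha/(2(1+\varepsilon))$. Each push earns at least $\varepsilon^2/(2n)$, because $\pi(i)\ge\varepsilon/n$ in a playing state. Using (5), (6) and the choice of $P$, the regret is at least

$$\frac h\alpha\Big[\frac{1-2\varepsilon}{(1+\varepsilon)^2}(1-\beta-\varepsilon)_++\beta\Big]\ge(1-5\varepsilon)\frac h\alpha=\frac{(1-5\varepsilon)\sqrt{2hQ}}{(1+\varepsilon)\sqrt{1+3\varepsilon}}\ge(1-8\varepsilon)\sqrt{2hQ}.$$

*The hard budget.* Now take $Z_{\max}=\lceil(1+\varepsilon)\bar Z\rceil$ instead. At most $(1+3\varepsilon)\bar Z=4Q$ rounds are used, so $\mathrm{VAR}_T\le Q$ always. We only need to check again that $Z_{\max}$ probes are reached with probability at most $\varepsilon$.

Let $Z_m$ count the probes in stage $m$. From any point of that stage, the argument for (5) and (6) bounds the expected number of its remaining probes by $w_m=\bar Z/(mh)$. Now $Z_m^2$ is at most twice the sum, over the probes of the stage, of the number of its probes from that one onward. So, given the transcript at the start of the stage, $Z_m$ has mean at most $w_m$ and second moment at most $2w_m^2$.

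Subtract these conditional means, which sum to at most $\bar Z$, and apply Chebyshev's inequality to the resulting martingale:

$$\Pr[Z\ge(1+\varepsilon)\bar Z]\le\frac{2\sum_mw_m^2}{\varepsilon^2\bar Z^2}\le\frac2{\varepsilon^2h^2}\le\varepsilon.\qquad∎$$

### 6.3 The variations of individual arms

Here the adversary halves the set of candidates in each phase. Let $n'$ be the largest power of two not exceeding $n$. In this subsection $m$ ranges over $n',n'/2,\dots,2$.

**Lemma 13** *Let $T_m\ge0$ be integers. For every algorithm there is an adversary with regret at least $\frac1{32}\big(\sum_m\sqrt{mT_m}-2n\big)$. In phase $m$, it selects $m/2$ arms and makes each differ from $\frac12$ in at most $T_m$ rounds. All other arms cost $\frac12$. The selected arms may be handled in consecutive groups of any size, each group taking $T_m$ rounds.*

**Proof: (Theorem 6)** Set $T_{n'}=\lfloor4V_{n'-1}\rfloor$, and $T_m=\lfloor4V_{m-1}\rfloor-\lfloor4V_{2m-1}\rfloor$ for $m<n'$. Apply Lemma 13 with one group per phase. This takes at most $4V_1\le T$ rounds.

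An arm last selected in phase $m$ has variation at most $\frac14\sum_{m'\ge m}T_{m'}\le V_{m-1}$. Phases $m,m/2,\dots,2$ together select at most $m-1$ arms. So fewer than $k$ arms have variation above $V_k$, as required.

The ranges $[m-1,2m-1]$ cover $\{1,\dots,n\}$, which gives $\Lambda(V)\le3\sum_m\sqrt{mV_{m-1}}$. Also $2\sqrt{V_{m-1}}\le1+\sum_{m'\ge m}\sqrt{T_{m'}}$. Summing geometric series,

$$\Lambda(V)\le6\Big(\sqrt n+\sum_m\sqrt{mT_m}\Big).$$

The regret bound of Lemma 13 now gives the theorem. ∎

**Proof: (Lemma 13)** Let $J$ be uniform on $n'$ arms. Phase $m$ begins with $\pi$ uniform on $m$ arms. Pair them, and select one arm $i$ from each pair $\{i,i'\}$. Every pair keeps mass $2/m$ throughout the phase. At its end, one signal per pair moves that mass onto a single arm, which prepares the next phase.

If $T_m<m$, do nothing else. Such phases account for at most $2n$ of $\sum_m\sqrt{mT_m}$.

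Otherwise let $\alpha=1/(4\sqrt{mT_m})\le1/(4m)$. A pair is *open* until $|\pi(i)-1/m|$ is first at least $1/(2m)$. In each of its $T_m$ rounds, an open pair is treated as follows. If $p_t(i)>2/m$, push $i$. Otherwise probe $i$ in direction $\alpha(\mathbf e_i-\mathbf e_{i'})$. By Lemma 12, either move earns at least $\alpha/2$.

The martingale $\pi(i)$ is unaffected by other pairs. In each of its rounds it moves by $\pm\alpha$ with probability at most $2/m$. By Chebyshev's inequality, the pair closes with probability at most $4m^2\cdot2T_m\alpha^2/m=\frac12$. So each of the $m/2$ pairs earns at least $T_m\alpha/4=\sqrt{T_m/m}/16$ in expectation. ∎

**Proof: (Corollary 7)** Part 1 follows from Theorems 5 and 6 with all $V_k=V$.

For part 2, the first $k_0$ terms of $\Lambda_T$ sum to at most $\sqrt Q$ if $k_0=1$, and to at most $\sqrt{k_0T}\le\sqrt{8Q}$ otherwise. By Cauchy–Schwarz, the others sum to at most $\sqrt{Q\ln(n/k_0)}$. For the lower bound, let $\ell=\ln(en/k_0)$ and $V_k=Q/(\ell\max\{k,k_0\})$. Then $V_1\le T/4$, $\sum_kV_k\le Q$ and $\Lambda(V)=\Omega(\sqrt{Q\ell})$.

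For part 3, the upper bound is part 2 with $Q=sT/4$. For the lower bound, let $s'$ be the largest power of two not exceeding $\min\{s,n'/2\}$, and let $\ell=\log_2(n'/s')=\Theta(\ln(en/s))$. Apply Lemma 13 with groups of size $s'$, taking $T_m=\lfloor2s'T/(m\ell)\rfloor$ for $m\ge2s'$ and $T_m=0$ otherwise. This uses at most $T$ rounds and forces regret $\Omega(\sqrt{sT\ell})-O(n)$. ∎

### 6.4 The additive term

The term $n\ln T$ in Theorem 5 cannot be removed when the variation is unknown. Suppose an algorithm has regret below $T^{3/4}$ on every fixed sequence. Consider the constant sequence in which arm 1 costs $\frac12$ and all other arms cost 1.

Fix $i\ne1$ and an integer $w\in[T^{3/4},T/8]$. Modify the sequence so that arm $i$ costs 0 in rounds $(w,8w]$ and $\frac12$ afterwards. The regret against $i$ is then at least $3w$ if the learner never pulls $i$ in this window, and at least $-w/2$ in any case. So the window is missed with probability below $\frac12$.

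This probability is the same for the constant sequence. Summing over the arms and over $\Omega(\ln T)$ disjoint windows, for large $T$ the algorithm has regret $\Omega(n\ln T)$ on a sequence of variation zero.

## 7 Conclusions and Future Work

We have determined how bandit pseudo-regret against an adaptive adversary depends on variation. For the total variation the leading term is $\sqrt{2(H_n-1)Q}$. For a profile of individual variations the order is a Lorentz norm.

The main remaining question concerns oblivious adversaries. Our adversary needs to know the learner's distribution in order to keep it from concentrating on a few candidates. An oblivious adversary cannot do this, and regret $O(\sqrt{\mathrm{VAR}_T}+n\ln T)$ may be possible against it. It would also be interesting to find the counterpart of $H_n-1$ for linear and combinatorial bandits, where one observation involves several coordinates.
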